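# A Short Proof of Asymptotic Normality for the Revised Hiemstra-Jones Test

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai, Hui, Lv, Wong and Zhu (2017) replaced the Hiemstra-Jones statistic for nonlinear Granger causality by a fixed-lag version. They derived its asymptotic normality from Ibragimov's central limit theorem, the Cramér-Wold device and the delta method. We give a short proof that invokes none of these. An exact identity reduces the statistic to one bounded sum, and two telescoping sums show that its characteristic function nearly factorizes over adjacent blocks of fixed length. Summable mixing coefficients suffice, no moments are required, and the limiting variance may vanish. An example shows that the mixing hypothesis must be read as a condition on the two series jointly, as the original proof implicitly does.

**Keywords:** Central limit theorem, Hiemstra-Jones test, Newman's inequality, Strong mixing.

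## 1 Introduction

In the sense of Granger (1969), a series $\{Y_t\}$ causes a series $\{X_t\}$ when its past helps to predict $X_t$ beyond what the past of $\{X_t\}$ already does. Hiemstra and Jones (1994) proposed a widely used nonparametric test of this relation (the HJ test), which Diks and Panchenko (2005) showed can over-reject severely. Bai et al (2017a) then proposed comparing observations at one fixed lag. Their main result, Theorem 3.1, is that the resulting statistic is asymptotically normal under the null hypothesis. Bai et al (2017b) treat vector series by the same argument.

That argument obtains a four-dimensional normal limit, computes ten covariance entries and applies the delta method. Its probabilistic content is quoted from the central limit theorem (CLT) of Ibragimov (1962); see Ibragimov and Linnik (1971, Section 18.5). The classical proof of this CLT alternates large and small blocks. Both lengths must grow at rates tuned to the mixing coefficients, the small blocks must be shown to be negligible, and a Lindeberg-type condition must be checked for the large ones. Other proofs are known. Bolthausen (1982) uses Stein's method, Rio (1997) and Neumann (2013) use Lindeberg's comparison with Gaussian sums, and Fleermann and Kirsch (2022) use moments under a faster mixing rate.

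For associated variables, Newman (1980) found an easier route. An inequality for characteristic functions lets him work with adjacent blocks of one fixed length, so that nothing has to be tuned. Arab and Oliveira (2017) carry this over to a class of weakly dependent variables. Our observation is that a bounded strongly mixing sequence satisfies an inequality of Newman's type: *one telescopes the exponential forwards on the left of a cut and backwards on the right*. The fixed blocks are Newman's idea, and telescoping inside a covariance is familiar from Rio's method. We have not seen them combined in this way. The result is a proof of the theorem of Bai et al (2017a) that quotes no limit theory beyond Lévy's continuity theorem and Slutsky's lemma.

Section 2 recalls the test, and Section 3 states the theorem. Section 4 shows why joint mixing is the right reading of the hypothesis, and Section 5 concludes. The whole proof is in Appendices A1 and A2.

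## 2 The Fixed-Lag Hiemstra-Jones Test

Let $\{(X_t,Y_t)\}_{t\in\mathbb Z}$ be strictly stationary. Fix positive integers $m,L_x,L_y,l$ and a number $e>0$. Write $X_t^k=(X_t,\dots,X_{t+k-1})$, and similarly $Y_t^k$. Let $I(x,y,e)$ be the indicator of $\|x-y\|\le e$ in the maximum norm, and put

$$
\begin{aligned}
A_t&=I\big(X_t^m,X_{t+l}^m,e\big),\\
B_t&=I\big(X_{t-L_x}^{L_x},X_{t+l-L_x}^{L_x},e\big),\\
D_t&=B_t\,I\big(Y_{t-L_y}^{L_y},Y_{t+l-L_y}^{L_y},e\big).
\end{aligned}
$$

In the maximum norm, concatenating vectors multiplies their indicators. The four probabilities of Bai et al (2017a) and their estimators are therefore

$$
(C_1,C_2,C_3,C_4)'=EH_0,\qquad
(\hat C_1,\hat C_2,\hat C_3,\hat C_4)'=\frac1n\sum_{t=1}^nH_t,
$$

where $H_t=(A_tD_t,\;D_t,\;A_tB_t,\;B_t)'$. A sample of length $T$ provides $n=T-\max(L_x,L_y)-l-m+1$ consecutive terms, which we have renumbered from $1$.

Bai et al write $<e$ in the probabilities and $\le e$ in the estimators, and treat the two as equivalent. We use the same inequality in both. The proof works with either choice.

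**Definition 2.1.** The hypothesis of non-causality at lag $l$ is $P(A_0=1\mid D_0=1)=P(A_0=1\mid B_0=1)$, that is,

$$
H_0:\quad \frac{C_1}{C_2}=\frac{C_3}{C_4}. \tag{1}
$$

This presupposes $C_2>0$, and hence $C_4\ge C_2>0$. The test statistic is

$$
T_n=\sqrt n\left(\frac{\hat C_1}{\hat C_2}-\frac{\hat C_3}{\hat C_4}\right), \tag{2}
$$

with $T_n=0$ when $\hat C_2=0$.

## 3 Asymptotic Normality of the Test Statistic

Let $\theta$ be the common value of the ratios in (1). As usual for ratio estimators, we subtract $\theta$ from each ratio in (2). When $\hat C_2>0$, this gives the exact identity

$$
T_n=\frac{U_n}{\hat C_2}-\frac{V_n}{\hat C_4},\qquad
U_n=\frac1{\sqrt n}\sum_{t=1}^n(A_t-\theta)D_t,\quad
V_n=\frac1{\sqrt n}\sum_{t=1}^n(A_t-\theta)B_t. \tag{3}
$$

By (1), both sums have mean zero. Replacing the denominators by their limits leads to the single bounded, centered sequence

$$
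W_t=(A_t-\theta)\left(\frac{D_t}{C_2}-\frac{B_t}{C_4}\right).
$$

**Theorem 3.1.** *Let $\{(X_t,Y_t)\}$ be strictly stationary, with strong mixing coefficients satisfying $\sum_{h\ge1}\alpha(h)<\infty$. Under the null hypothesis (1),*

$$
T_n\overset{d}{\longrightarrow}N(0,\sigma^2),\qquad
\sigma^2=\sum_{h\in\mathbb Z}E(W_0W_h).
$$

*The series converges absolutely, and $N(0,0)$ is the point mass at $0$.*

The variance is the one found by Bai et al (2017a). Their gradient

$$
\nabla=\big(1/C_2,\;-C_1/C_2^2,\;-1/C_4,\;C_3/C_4^2\big)'
$$

satisfies $\nabla'H_t=W_t$. Hence $\sigma^2=\nabla'\Sigma\nabla$, where $\Sigma=\sum_h\operatorname{Cov}(H_t,H_{t+h})$ is the limit of the matrix they display.

They assume the rate $\sum_h\alpha(h)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$, which implies ours because $\alpha(h)\le1$. Their statement calls the two series both mixing. If this is taken to mean only that each is mixing separately, the conclusion is false (Section 4). What their proof uses is the mixing condition for linear combinations of the coordinates of $H_t-EH_t$, which joint mixing guarantees. Our proof needs it for only five such combinations, so it applies whenever theirs does.

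To carry out the test, one also needs an estimator of $\sigma^2$. Let $\hat W_t$ be $W_t$ with $\theta,C_2,C_4$ replaced by $\hat C_3/\hat C_4,\hat C_2,\hat C_4$, and take the usual truncated estimator

$$
\hat\sigma^2=\frac1n\sum_{\substack{1\le s,t\le n\\ |s-t|\le b}}\hat W_s\hat W_t,
\qquad b=b_n\to\infty,\quad b^3/n\to0, \tag{4}
$$

with $b$ an integer. Appendix A3, which is not needed for Theorem 3.1, shows that it is consistent. If $\sigma>0$, comparing $T_n/\hat\sigma$ with standard normal quantiles therefore gives a test of the correct asymptotic level.

## 4 Illustration

We give two i.i.d. series that are jointly stationary and satisfy (1), but for which $T_n$ has no normal limit.

Let $\eta$ and all the variables $X_t,\tilde X_t$ be independent and uniform on $\{0,1\}$. Put $Y_t=X_t$ for every $t$ if $\eta=1$, and $Y_t=\tilde X_t$ for every $t$ if $\eta=0$. The pair is stationary. Each series is i.i.d., so its own mixing coefficients vanish.

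Condition on $\eta$, on $\{\tilde X_j\}$ and on $\{X_j:j<t+l\}$. This determines $B_t$ and $D_t$, while the conditional probability that $A_t=1$ is constant: it is $2^{-m}$ if $e<1$, and $1$ otherwise. Thus (1) holds for all values of the parameters.

Now take $m=L_x=L_y=l=1$ and $e=1/2$.

- Given $\eta=1$, we have $D_t=B_t$, so $T_n=0$.
- Given $\eta=0$, the pair is i.i.d., and Theorem 3.1 applies with $\theta=C_4=1/2$ and $C_2=1/4$. Here $W_t=(2A_t-1)B_t\xi_t$, where $\xi_t=1$ if $\tilde X_{t-1}=\tilde X_t$ and $\xi_t=-1$ otherwise. The $\xi_t$ are independent fair signs, independent of $\{X_t\}$. So the $W_t$ are uncorrelated and $\sigma^2=EB_0=1/2$.

The limit law of $T_n$ is thus $\frac12\delta_0+\frac12N(0,\frac12)$, which is not normal.

## 5 Concluding Remarks

The theorem rests on identity (3) and on inequality (A.3) below. The identity removes the multivariate limit and the delta method. The inequality removes the gaps between blocks, the choice of growth rates and the Lindeberg-type condition. Of the construction of $A_t,B_t,D_t$, we use only that they are indicators determined by a sliding window of fixed length. The same proof therefore covers the multivariate statistic of Bai et al (2017b) under joint mixing.

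## Appendix

### A1: Bounded strongly mixing sums

**Definition A1.** The strong mixing coefficients of a strictly stationary sequence $\{Z_t\}$ are

$$
\alpha(h)=\sup\big\{|P(F\cap G)-P(F)P(G)|:\ F\in\sigma(Z_j:j\le0),\ G\in\sigma(Z_j:j\ge h)\big\}.
$$

Write $\operatorname{Cov}(U,V)=E(UV)-EU\,EV$, also for complex variables. If $s<t$, and $U$ and $V$ are bounded measurable functions of $(Z_j)_{j\le s}$ and $(Z_j)_{j\ge t}$ respectively, then

$$
|\operatorname{Cov}(U,V)|\le16\,\|U\|_\infty\|V\|_\infty\,\alpha(t-s). \tag{A.1}
$$

To see this classical bound, first let $U,V$ take values in $[0,1]$. Then $U=\int_0^1\mathbf 1_{U>x}\,dx$, and likewise for $V$, which gives Hoeffding's formula

$$
\operatorname{Cov}(U,V)=\int_0^1\!\!\int_0^1\operatorname{Cov}(\mathbf 1_{U>x},\mathbf 1_{V>y})\,dx\,dy .
$$

The integrand is at most $\alpha(t-s)$ in modulus. Rescaling to $[-1,1]$ costs a factor $4$, and splitting into real and imaginary parts costs another.

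The next statement is Ibragimov's CLT for bounded variables, which we now prove directly.

**Proposition A1.** *Let $\{Z_t\}$ be real, bounded, centered and strictly stationary, with $\sum_h\alpha(h)<\infty$. Put $S_n=Z_1+\dots+Z_n$ and $S_0=0$. Then $\tau^2=\sum_{h\in\mathbb Z}E(Z_0Z_h)$ converges absolutely, and $S_n/\sqrt n\overset{d}{\longrightarrow}N(0,\tau^2)$.*

*Proof.* We may assume $|Z_t|\le1$. Absolute convergence follows from (A.1). By dominated convergence, as $p\to\infty$,

$$
\tau_p^2:=\frac{ES_p^2}{p}=\sum_{|h|<p}\Big(1-\frac{|h|}p\Big)E(Z_0Z_h)\to\tau^2,
\qquad
\varepsilon_p:=\sum_{h\ge1}\min\Big(\frac hp,1\Big)\alpha(h)\to0. \tag{A.2}
$$

For real $\lambda$, put $f_k=E\exp(i\lambda S_k)$. For $k,p\ge1$, telescope in opposite directions on the two sides of $k$:

$$
\begin{aligned}
\exp(i\lambda S_k)-1&=\sum_{s=1}^{k}\big(\exp(i\lambda Z_s)-1\big)\exp(i\lambda S_{s-1}),\\
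\exp\big(i\lambda(S_{k+p}-S_k)\big)-1&=\sum_{t=k+1}^{k+p}\big(\exp(i\lambda Z_t)-1\big)\exp\big(i\lambda(S_{k+p}-S_t)\big).
\end{aligned}
$$

By stationarity, the covariance of the two left sides is $f_{k+p}-f_kf_p$. On the right, every term has modulus at most $|\lambda|$. Term $s$ of the first sum depends only on $(Z_j)_{j\le s}$, and term $t$ of the second only on $(Z_j)_{j\ge t}$. At most $\min(h,p)$ pairs $(s,t)$ have $t-s=h$. Applying (A.1) to each pair gives

$$
|f_{k+p}-f_kf_p|\le16\lambda^2\sum_{h\ge1}\min(h,p)\,\alpha(h)=16\lambda^2p\,\varepsilon_p. \tag{A.3}
$$

Now fix $u\in\mathbb R$ and $p$, and take $\lambda=u/\sqrt n$ and $N=\lfloor n/p\rfloor$. We have $|f_n-f_{Np}|\le p|\lambda|$ and $|f_p|\le1$. Using (A.3) at $k=p,2p,\dots,(N-1)p$, we obtain

$$
|f_n-f_p^N|\le \frac{p|u|}{\sqrt n}+16u^2\varepsilon_p .
$$

Since $p$ is fixed and $S_p$ is bounded and centered, Taylor's formula gives $f_p=1-u^2p\tau_p^2/(2n)+O(n^{-3/2})$. Hence $f_p^N\to\exp(-u^2\tau_p^2/2)$, and

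$$
\limsup_{n\to\infty}\big|E\exp(iuS_n/\sqrt n)-\exp(-u^2\tau_p^2/2)\big|\le16u^2\varepsilon_p .
$$

Letting $p\to\infty$ and using (A.2), we get $E\exp(iuS_n/\sqrt n)\to\exp(-u^2\tau^2/2)$. Lévy's continuity theorem finishes the proof. $\square$

### A2: Proof of Theorem 3.1

Put $L=\max(L_x,L_y)$ and $d=L+l+m-1$. The triple $(A_t,B_t,D_t)$ is a fixed function of the pairs $(X_j,Y_j)$ with $t-L\le j\le t+l+m-1$. So any real function of the triple defines a bounded stationary sequence whose $h$th mixing coefficient is at most $\alpha(h-d)$ for $h>d$. Proposition A1 therefore applies to the centered sequences

$$
D_t-C_2,\qquad B_t-C_4,\qquad (A_t-\theta)D_t,\qquad (A_t-\theta)B_t,\qquad W_t .
$$

The first two give $\hat C_j=C_j+O_P(n^{-1/2})$ for $j=2,4$, so (3) holds with probability tending to $1$. The next two give $U_n=O_P(1)$ and $V_n=O_P(1)$. By the last one and Slutsky's lemma,

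$$
T_n=\frac{U_n}{C_2}-\frac{V_n}{C_4}+o_P(1)
=\frac1{\sqrt n}\sum_{t=1}^nW_t+o_P(1)\overset{d}{\longrightarrow}N(0,\sigma^2).\qquad\square
$$

### A3: Consistency of the variance estimator

Assume the hypotheses of Theorem 3.1. By A2 and the identity $\hat C_3/\hat C_4-\theta=V_n/(\sqrt n\,\hat C_4)$, we have $\max_t|\hat W_t-W_t|=O_P(n^{-1/2})$. So the estimator (4) satisfies

$$
\hat\sigma^2=\frac1n\sum_{t=1}^nR_t+O_P(b/\sqrt n),\qquad
R_t=W_t\sum_{\substack{1\le s\le n\\|s-t|\le b}}W_s .
$$

The average of the $R_t$ has mean $\sum_{|h|\le b}(1-|h|/n)E(W_0W_h)$, which tends to $\sigma^2$. Since $|R_t|=O(b)$ uniformly, $\operatorname{Cov}(R_t,R_{t+h})$ is always $O(b^2)$. For $h>2b+d$ it is $O(b^2\alpha(h-2b-d))$, by (A.1). The variance of the average is therefore $O(b^3/n)$, which tends to $0$. Hence $\hat\sigma^2\to\sigma^2$ in probability. $\square$
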